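# Limits of Independent Learning in Monotone Static Mean-Field Games with Population Regeneration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The populations that share roads or servers are rarely fixed: agents leave, and their successors start with no data. Yardim, Cayci and He (2025) proved independent learning guarantees for static mean-field games with a fixed population, and remarked that replacing agents at rate $\beta$ should cost $O(\beta)$ in exploitability. We show that with noisy payoffs no algorithm achieves this in large populations, and we determine the correct exponents.

Consider Lipschitz payoffs, a fixed number of actions, Gaussian noise, small $\beta$, and $N\ge\beta^{-5}$ agents who share a round counter. We measure the population-average exploitability of the strategies actually played, in the long-run $L^p$ sense for $1\le p\le2$. For strongly monotone payoffs the minimax value is $\beta^{\min\{2/3,\,1/p\}}$ up to logarithmic factors, under both full and bandit feedback. For monotone payoffs and full feedback it is $\Theta(\sqrt\beta)$, attained by unregularized projected ascent. The lower bounds already hold for linear congestion games and allow unlimited memory.

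## 1 Introduction

In a static mean-field game (SMFG), many agents repeatedly choose among a few actions whose payoffs depend on the distribution of their choices. Yardim, Cayci and He (2025), henceforth YCH, showed that when payoffs are monotone, agents who see only their own noisy feedback can learn an approximate Nash equilibrium. The error vanishes as the population and the horizon grow.

Their theorems concern agents who all start together and never leave. In their applications, commuting and access to the Tor network, users come and go. YCH address this in an informal remark in their Appendix B, which suggests that regeneration at rate $\beta$ would leave an exploitability of order $\beta$. We ask how well any algorithm can do in this situation.

The main obstacle is informational. At an equilibrium, all actions in use have the same payoff, so a newcomer may see nothing but noise. Experienced agents can inform newcomers only by moving payoffs, and to do so they must leave the equilibrium. We quantify this cost and construct algorithms that nearly attain it.

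### 1.1 Game Formulation

There are $N$ slots, each held by one agent, an action set $\mathcal A=\{1,\dots,K\}$ with $K\ge2$, and an unknown payoff map $F:\Delta\to[0,1]^K$ on the simplex $\Delta$ over $\mathcal A$. In each round $t=0,1,\dots$:

1. The agent in slot $i$ chooses a mixed strategy $\pi_t^i$ and independently draws $a_t^i\sim\pi^i_t$.
2. The occupancy is $\hat\mu_t=\frac1N\sum_ie_{a_t^i}$.
3. Under **full feedback** the agent observes $r_t^i=F(\hat\mu_t)+n_t^i$, where $n^i_t$ is noise. Under **bandit feedback** it observes only $r_t^i(a^i_t)$.
4. Each agent is replaced by a new one with probability $\beta$, independently of everything else.

Steps 1–3 are the model of YCH, and step 4 is the regeneration of Gummadi et al. (2013). All agents are new in round 0.

An *algorithm* computes $\pi_t^i$ from $i$, $t$, the agent's private randomness, and its own observations since arrival. It may depend on $N$, $K$, $\beta$ and the constants in Section 2.

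### 1.2 Learning Objectives

Let $V^i$ be the expected one-round payoff of agent $i$ under a strategy profile. As in YCH, its exploitability is
$$\mathcal E^i_t=\max_{\pi\in\Delta}V^i(\pi,\pi_t^{-i})-V^i(\pi_t^i,\pi_t^{-i}).$$
An agent that has just arrived has no data, so we average over the population.

**Definition 1 (Long-run exploitability).** Let $\mathcal E_t=\frac1N\sum_i\mathcal E_t^i$. For $p\in[1,2]$, set
$$\mathcal R_p=\limsup_{T\to\infty}\Big(\frac1T\sum_{t<T}\mathbb E\,\mathcal E_t^{\,p}\Big)^{1/p}.$$

For algorithms that treat the slots alike, $\mathcal R_1$ is the time average of $\mathbb E\,\mathcal E^i_t$, the quantity studied by YCH. We always evaluate the strategies that are played, including any exploration.

### 1.3 Summary of Contributions

All payoffs are Lipschitz, and all parameters other than $\beta$ and $N$ are fixed.

1. **Lower bounds.** With Gaussian noise and $N\ge\beta^{-2}$, every algorithm has $\mathcal R_p=\Omega(\beta^{\min\{2/3,1/p\}})$ on some strongly monotone linear game, even under full feedback. On some monotone game it has $\mathcal R_1=\Omega(\sqrt\beta)$ (Theorem 1).
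2. **Monotone payoffs, full feedback.** With i.i.d. sub-Gaussian noise and $N\ge\beta^{-2}$, projected ascent with a constant step size and no regularizer has $\mathcal R_2=O(\sqrt\beta)$. It does not use the round counter (Theorem 2).
3. **Strongly monotone payoffs, bandit feedback.** With the same noise and $N\ge\beta^{-5}$, one algorithm has $\mathcal R_p=\widetilde O(\beta^{\min\{2/3,1/p\}})$ for all $p\in[1,2]$. It uses the round counter to leave the equilibrium on a fixed schedule (Theorem 3).

In particular, for strongly monotone payoffs the optimal mean exploitability has order $\beta^{2/3}$, while the optimal root mean square has order $\beta^{1/2}$. On some games, a population that is optimal in the mean must therefore make excursions much larger than its mean error.

### 1.4 Related Work and Comparisons

**Regenerating populations.** Fudenberg and Levine (1993) and Gummadi et al. (2013) study steady states of populations of learners with finite lifetimes. Juul et al. (2013) observed that turnover can turn closed orbits of the replicator dynamics into convergence to a perturbed equilibrium. Theorem 2 is a quantitative counterpart for all monotone Lipschitz payoffs, with noise and finitely many agents.

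**Dynamic populations.** Lykouris et al. (2016) and Foster et al. (2016) bound social welfare under turnover with changing player types. Borowski and Marden (2015) analyze a variant of log-linear learning with entry and exit in potential games. These are guarantees for given classes of dynamics. We know of no earlier work that determines the minimax exploitability of SMFGs as a function of $\beta$.

**Uninformative equilibria.** The tension between equilibrium and information goes back to Grossman and Stiglitz (1980). The closest lower bound we know is due to Dornhaus et al. (2018). They show that bounded-memory agents in noisy task allocation cannot hold a nearly exact allocation and must oscillate. Our agents have unlimited memory. Fiegel et al. (2025) exploit the low information content of near-equilibrium play to obtain moment-dependent last-iterate lower bounds in two-player zero-sum bandit games.

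**Techniques.** Section 5 uses synchronous coupling (Sznitman, 1991). Section 6 uses successive elimination (Even-Dar et al., 2006), binary-counter merging (Bentley and Saxe, 1980), and near-monotonicity of the central path (Vavasis and Ye, 1996). Its calibration subroutine adapts signalling through payoffs (Boursier and Perchet, 2019) and bias amplification (Feinerman et al., 2014). The new part is the schedule that makes room for newcomers and informs them at nearly optimal cost.

### 1.5 Organization and Notations

Sections 2 and 3 give assumptions and tools. Section 4 proves the lower bounds, and Sections 5 and 6 prove the upper bounds.

We write $\|\cdot\|$ for the Euclidean norm, $u$ for the uniform distribution, $e_a$ for unit vectors, $\Pi$ for projection onto $\Delta$, and $\bar\mu_t=\frac1N\sum_i\pi^i_t$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $K,L,\lambda,\sigma$. The notation $\widetilde O$ also hides powers of $\log(1/\beta)$.

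## 2 Assumptions on Payoffs and Examples

**Assumption 1 (Lipschitz payoffs).** For some $L>0$, $\|F(\mu)-F(\mu')\|\le L\|\mu-\mu'\|$ on $\Delta$.

**Assumption 2 (Monotone payoffs).** For some $\lambda\ge0$, $\langle F(\mu)-F(\mu'),\mu-\mu'\rangle\le-\lambda\|\mu-\mu'\|^2$ on $\Delta$. If $\lambda>0$, then $F$ is *$\lambda$-strongly monotone*.

**Assumption 3 (Noise).** The vectors $n_t^i$ are i.i.d. and independent of past and current actions. Their coordinates are centered and $\sigma$-sub-Gaussian, with $\sigma>0$.

These assumptions hold throughout. The first two are those of YCH, and the third is stronger than their bounded-variance condition. By *Gaussian noise* we mean $n_t^i\sim\mathcal N(0,\sigma^2I)$.

The gap function of the variational inequality (VI) associated with $F$ is
$$G(\mu)=\max_aF(\mu,a)-\langle\mu,F(\mu)\rangle\in[0,1].$$

**Example 1 (Linear congestion).** For $\theta\in\Delta$ and $0<\lambda\le\frac12$, let
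$$F^\theta(\mu)=\tfrac12\mathbf 1+\lambda(\theta-\mu).$$
This map is $\lambda$-Lipschitz and $\lambda$-strongly monotone. Its equilibrium is $\theta$, and the equilibrium payoff vector is $\frac12\mathbf 1$ for every $\theta$.

Put $v=\theta-\mu$ and $v_{\max}=\max_av(a)$. Then $G(\mu)/\lambda=\|v\|^2+\sum_a\theta(a)(v_{\max}-v(a))$. Since $v\perp\mathbf 1$, we have $\|v\|\le\|v_{\max}\mathbf 1-v\|\le\sum_a(v_{\max}-v(a))$. Hence
$$G(\mu)\ge\lambda\|v\|^2\qquad\text{and}\qquad G(\mu)\ge\lambda\|v\|\min_a\theta(a).\tag{1}$$

## 3 The VI Approximation and the Central Path

**Lemma 1 (Exploitability and the gap).** The function $G$ is $(2L+\sqrt K)$-Lipschitz. For every algorithm and every $t$,
$$\big(\mathbb E|\mathcal E_t-G(\hat\mu_t)|^2\big)^{1/2}\le(8L+\sqrt K)/\sqrt N .$$

*Proof.* The two terms of $G$ are Lipschitz with constants $L$ and $L+\sqrt K$.

Condition on the strategies of round $t$. Independence gives $\mathbb E\|\hat\mu_t-\bar\mu_t\|^2\le1/N$, and changing one action moves $\hat\mu_t$ by at most $\sqrt2/N$. So $|V^i(e_a,\pi_t^{-i})-F(\bar\mu_t,a)|\le3L/\sqrt N$ for all $i,a$. Since $V^i$ is linear in $\pi^i$, averaging over $i$ gives $|\mathcal E_t-G(\bar\mu_t)|\le6L/\sqrt N$. The Lipschitz bound on $G$ completes the proof. ∎

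By Minkowski's inequality, replacing $\mathcal E_t$ by $G(\hat\mu_t)$ changes $\mathcal R_p$ by at most the same amount.

Section 6 regularizes the VI with a logarithmic barrier. For $\lambda,\kappa>0$, put $\gamma=\lambda/L^2$ and
$$P_\kappa(y)=\arg\min_{x\in\Delta}\Big\{\tfrac12\|x-y\|^2-\gamma\kappa\sum_a\log x(a)\Big\}.$$

**Lemma 2 (Central path).** Let $\lambda>0$. The map $x\mapsto P_\kappa(x+\gamma F(x))$ is a contraction with factor $\sqrt{1-\lambda^2/L^2}$. Let $\mu^\kappa$ be its fixed point, and call $g^\kappa(a)=\kappa/\mu^\kappa(a)$ the *slack* of $a$. Then $F(\mu^\kappa,a)=\alpha^\kappa-g^\kappa(a)$ for some scalar $\alpha^\kappa\le1+K\kappa$, and $G(\mu^\kappa)\le K\kappa$. For $0<\kappa'\le\kappa$ and all $a$,
$$\mu^{\kappa'}(a)\le2K\mu^\kappa(a),\qquad g^{\kappa'}(a)\le2Kg^\kappa(a),\qquad\|\mu^\kappa-\mu^{\kappa'}\|^2\le2K\kappa/\lambda.\tag{2}$$

*Proof.* Proximal maps are nonexpansive, and $x\mapsto x+\gamma F(x)$ has squared Lipschitz constant at most $1-2\gamma\lambda+\gamma^2L^2$. This gives the contraction.

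The fixed point has positive coordinates, and its optimality condition says that $F(\mu^\kappa,a)+g^\kappa(a)$ is a constant $\alpha^\kappa$. Averaging against $\mu^\kappa$ gives $\alpha^\kappa=\langle\mu^\kappa,F(\mu^\kappa)\rangle+K\kappa$, which yields the bounds on $\alpha^\kappa$ and $G$.

Strong monotonicity reads $\langle\mu^\kappa-\mu^{\kappa'},g^\kappa-g^{\kappa'}\rangle\ge\lambda\|\mu^\kappa-\mu^{\kappa'}\|^2$. Expanding,
$$\kappa\sum_a\frac{\mu^{\kappa'}(a)}{\mu^\kappa(a)}+\kappa\sum_a\frac{g^{\kappa'}(a)}{g^\kappa(a)}+\lambda\|\mu^\kappa-\mu^{\kappa'}\|^2\le K(\kappa+\kappa')\le2K\kappa .$$
All terms on the left are nonnegative, so (2) follows. ∎

## 4 Lower Bounds for All Algorithms

We use the games of Example 1 with Gaussian noise and full feedback. Bandit algorithms are a special case. Let $v_t=\theta-\hat\mu_t$. Let $A_t^i$ be the *age* of the agent in slot $i$, the number of rounds it has played before round $t$.

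We first show that an agent's action can depend on $\theta$ only through deviations $v_t$ that occurred during its lifetime.

**Lemma 3 (Information bound).** Fix an algorithm and $H\in\mathbb N\cup\{\infty\}$. There are numbers $q_t^i$, not depending on $\theta$, such that in the game $F^\theta$,
$$\big|\mathbb P(a_t^i=1,\,A_t^i<H)-q_t^i\big|^2\le\mathbb P(A^i_t<H)\,\frac{\lambda^2}{4\sigma^2}\sum_{k=1}^t\mathbb E\big[\|v_{t-k}\|^2\,\mathbb 1\{k\le A_t^i<H\}\big].$$

*Proof.* Condition on $A^i_t=n$, an event that depends only on the replacement coins. The action $a^i_t$ is then a function of the agent's private randomness and its $n$ observations. Let $\mathsf P_n$ be their joint law. Let $\mathsf Q_n$ be the law in which the observations are instead independent $\mathcal N(\frac12\mathbf 1,\sigma^2I)$ vectors. It does not depend on $\theta$.

Given the whole past and all actions of round $t-k$, the observation in that round has law $\mathcal N(\frac12\mathbf 1+\lambda v_{t-k},\sigma^2I)$. Given only the agent's own past, its law is a mixture of these. The chain rule and convexity of relative entropy give
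$$\mathrm{KL}(\mathsf P_n\|\mathsf Q_n)\le\frac{\lambda^2}{2\sigma^2}\sum_{k=1}^n\mathbb E\big[\|v_{t-k}\|^2\mid A^i_t=n\big].$$
Set $q_t^i=\sum_{n<H}\mathbb P(A^i_t=n)\,\mathsf Q_n(a_t^i=1)$. Apply Pinsker's inequality for each $n$, and then Cauchy–Schwarz over $n<H$. ∎

**Theorem 1 (Lower bound).** Let the noise be Gaussian and $0<\lambda\le\frac12$. Put $\rho=\sigma^2\beta/\lambda^2$ and $\epsilon_N=(4+\sqrt K)/\sqrt N$. Suppose $\beta^3\le\rho\le1$ and $N\ge8/\rho$. For every algorithm:

**(a)** For some $\theta\in\{e_1,e_2\}$, the game $F^\theta$ has
$$\mathcal R_1\ge\frac{\lambda\rho^{2/3}}{144}-\epsilon_N.$$

**(b)** For some $\theta\in\{\frac{e_1+u}2,\frac{e_2+u}2\}$ and all $p\in[1,2]$, the game $F^\theta$ has
$$\mathcal R_p\ge\frac{\lambda\rho^{1/p}}{102K}-\epsilon_N.$$

*Proof.* In each part, let $S$ be the larger of the values of $\limsup_T\frac1T\sum_{t<T}\mathbb E\|v_t\|^2$ in the two games.

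(a) Take $H=\lceil\rho^{1/3}/\beta\rceil$ and $w=1-(1-\beta)^H$. The hypotheses give
$$w\ge1-e^{-\rho^{1/3}}\ge\tfrac12\rho^{1/3},\qquad\lambda^2H/\sigma^2=\beta H/\rho\le2\rho^{-2/3}.\tag{3}$$
For $t\ge H$, the fraction $W_t$ of agents younger than $H$ has mean $w$ and variance at most $w/N$. Since $\|v_{t-k}\|^2\le2$, Cauchy–Schwarz gives
$$\mathbb E\big[\|v_{t-k}\|^2W_t\big]\le w\,\mathbb E\|v_{t-k}\|^2+\sqrt{2w\,\mathbb E\|v_{t-k}\|^2/N}\le2w\,\mathbb E\|v_{t-k}\|^2+\frac1{2N}.$$

Let $y_T^\theta$ and $q_T$ be the averages of $\mathbb P(a^i_t=1,A^i_t<H)$ and of $q^i_t$ over all $i$ and $H\le t<T$. Only terms with $k<H$ contribute in Lemma 3. By Jensen's inequality, in both games
$$\limsup_T|y_T^\theta-q_T|^2\le\frac{w\lambda^2H}{4\sigma^2}\Big(2wS+\frac1{2N}\Big).$$

When $\theta=e_1$, the fraction of agents not playing action 1 is at most $\|v_t\|$. Hence $y_T^{e_1}\ge w-\sqrt S-o(1)$. In the same way, $y_T^{e_2}\le\sqrt S+o(1)$. Subtracting, dividing by $w$ and using (3),
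$$1\le\frac{2\sqrt S}w+\sqrt{\frac{\lambda^2H}{\sigma^2}\Big(2S+\frac1{2wN}\Big)}\le6\rho^{-1/3}\sqrt S+\sqrt{\frac2{\rho N}}.$$
The last term is at most $\frac12$, so $S\ge\rho^{2/3}/144$. The claim follows from the first inequality in (1) and Lemma 1.

(b) Take $H=\infty$. For $k\le t$, the event $\{A_t^i\ge k\}$ has probability $(1-\beta)^k$. It is independent of $v_{t-k}$, because it concerns only later coins. So the right side in Lemma 3 has long-run average at most $\lambda^2S/(4\sigma^2\beta)=S/(4\rho)$.

Let $q_T$ be the average of $q^i_t$ over all $i$ and $t<T$. In both games,
$$|\theta(1)-q_T|\le\sqrt S+\sqrt{S/(4\rho)}+o(1)\le\tfrac32\sqrt{S/\rho}+o(1).$$
The two values of $\theta(1)$ differ by $\frac12$, so $S\ge\rho/36$.

By (1) and $\|v_t\|\le\sqrt2$, we have $G(\hat\mu_t)^p\ge(\frac\lambda{2K})^p\|v_t\|^2/\sqrt2$. Since $36\sqrt2<51$, Lemma 1 gives the claim. ∎

Part (a) has a simple reading. If the squared deviation is $S$ per round, an agent needs about $1/S$ rounds to identify the game. A fraction of about $\beta/S$ of the population is then guessing. At a vertex equilibrium nobody can offset their mistakes, so $\sqrt S\gtrsim\beta/S$.

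For the class of monotone payoffs and small $\beta$, we may take $\lambda=\sigma\sqrt\beta$. This gives $\mathcal R_1\ge\sigma\sqrt\beta/144-\epsilon_N$, the familiar two-armed testing bound for $1/\beta$ samples.

## 5 Convergence in the Full Feedback Case

YCH use Tikhonov regularization to keep the agents' policies close to one another. Under regeneration the regularizer is unnecessary.

> **Algorithm 1 (Projected ascent).** On arrival set $\pi^i_t=u$. After each round set $\pi_{t+1}^i=\Pi(\pi^i_t+\eta r_t^i)$, where $\eta=\sqrt{\beta/8}\,/L$.

The analysis has two steps: we find a steady state with a small gap, and then couple the population to it.

For $f\in[0,1]^K$, the *$f$-chain* is the Markov chain on $\Delta$ that resets to $u$ with probability $\beta$ and otherwise moves from $\pi$ to $\Pi(\pi+\eta(f+n))$, with fresh noise $n$. Applying $k$ updates to $u$, where $k$ has law $\beta(1-\beta)^k$, gives a stationary law. Let $\Psi(f)$ be its mean.

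**Lemma 4 (Steady state).** For $\beta\le\frac12$, there is $\mu^\circ\in\Delta$ with $\mu^\circ=\Psi(F(\mu^\circ))$ and $G(\mu^\circ)\le\beta/\eta+\eta K(1+\sigma^2)/2$.

*Proof.* Nonexpansiveness of $\Pi$ gives $\|\Psi(f)-\Psi(f')\|\le(\eta/\beta)\|f-f'\|$. So $\mu^\circ$ exists by Brouwer's theorem.

Let $a$ maximize $F(\mu^\circ,\cdot)$, and let $D=\mathbb E\|\pi-e_a\|^2$ under the stationary law of the $F(\mu^\circ)$-chain. One step of the chain gives
$$D\le\beta\|u-e_a\|^2+(1-\beta)\big(D-2\eta G(\mu^\circ)+\eta^2K(1+\sigma^2)\big).$$
Rearrange, using $\|u-e_a\|\le1$ and $D\ge0$. ∎

**Theorem 2 (Monotone payoffs, full feedback).** Under Assumptions 1–3 with $\lambda\ge0$ and $\beta\le\frac12$, Algorithm 1 satisfies, for all $N$ and $t$,
$$(\mathbb E\,\mathcal E_t^2)^{1/2}\le C\Big(\sqrt\beta+\frac1{\sqrt{\beta N}}+e^{-\beta t/4}\Big),$$
where $C$ depends only on $K,L,\sigma$.

*Proof.* Give each slot a copy $\tilde\pi^i_t$ of the $F(\mu^\circ)$-chain. Start the copies independently from the stationary law, and drive each with the noise and replacement coins of its slot. The copies are independent and stationary, so their average $\tilde\mu_t$ satisfies $\mathbb E\|\tilde\mu_t-\mu^\circ\|^2\le1/N$.

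Define
$$D_t=\frac1N\sum_i\mathbb E\|\pi_t^i-\tilde\pi_t^i\|^2,\qquad\xi_t=F(\hat\mu_t)-F(\mu^\circ),\qquad z_t=(\hat\mu_t-\bar\mu_t)+(\tilde\mu_t-\mu^\circ).$$
Then $\mathbb E\|z_t\|^2\le4/N$ and $\hat\mu_t-\mu^\circ=(\bar\mu_t-\tilde\mu_t)+z_t$. Hence
$$\mathbb E\|\hat\mu_t-\mu^\circ\|^2\le2D_t+8/N.\tag{4}$$

A replacement makes $\pi^i$ and $\tilde\pi^i$ equal. Otherwise the two updates share their noise, and nonexpansiveness gives
$$D_{t+1}\le(1-\beta)\big(D_t+2\eta\,\mathbb E\langle\bar\mu_t-\tilde\mu_t,\xi_t\rangle+\eta^2\mathbb E\|\xi_t\|^2\big).$$
By monotonicity,
$$2\eta\langle\bar\mu_t-\tilde\mu_t,\xi_t\rangle\le-2\eta\langle z_t,\xi_t\rangle\le\|z_t\|^2+\eta^2\|\xi_t\|^2.$$
By (4), $2\eta^2\mathbb E\|\xi_t\|^2\le\beta D_t/2+2\beta/N$. Therefore $D_{t+1}\le(1-\beta/2)D_t+5/N$, and so
$$D_t\le2e^{-\beta t/2}+\frac{10}{\beta N}.$$
Combine this with (4) and Lemmas 1 and 4. ∎

## 6 Near-Optimal Rates in the Bandit Feedback Case

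Now let $\lambda>0$. Throughout this section and Appendix A, $\beta$ is sufficiently small in terms of $K,L,\lambda,\sigma$.

The algorithm runs in epochs. The agents present at the start of an epoch, the *founders*, first learn several points of the central path. They then hold the population at a scheduled point $\mu^{\kappa_t}$ by offsetting the play of later arrivals. When those arrivals explore, the schedule raises $\kappa_t$. This makes room for their exploration and exposes the actions that cannot absorb them.

**Parameters.** Set
$$\ell=\lceil\log(1/\beta)\rceil,\qquad B=4+4\sigma\sqrt\ell,\qquad b_j=\ell^4\beta2^j,$$
$$J=\max\{j:b_j\le1/\ell\},\qquad M=2^J,\qquad k_j=\min\{k:2^{-k}\le b_j/\ell\}.$$
Then $\frac12<\ell^5\beta M\le1$ and $J\le2\ell$. For $0\le j<J$ we have $1\le k_j\le2\ell$ and $2^{k_j}\le2\ell/b_j$.

**Binary payoffs.** Each agent clips its observed payoff to $[-B,B]$ and rounds the result at random, without bias, to $y_t\in\{-B,B\}$. It uses only $y_t$.

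**Lessons.** A *lesson of order $j$* starts with $\mathcal S=\mathcal A$ and has stages $k=0,\dots,k_j-1$. Stage $k$ lasts $\ell^34^k$ rounds, in which the agent plays uniformly on $\mathcal S$. It estimates the payoff of each $a\in\mathcal S$ by the stage average of $|\mathcal S|\,y_t\mathbb 1\{a_t=a\}$. It then deletes the actions whose estimate is more than $3\cdot2^{-k}$ below the best. After the last stage it keeps playing uniformly on $\mathcal S$ and ignores its payoffs.

**Schedule.** An epoch has $O(\ell^7)$ *calibration rounds*, followed by *teaching rounds* numbered $t=1,\dots,M-1$. A *newcomer* is an agent whose first round is a teaching round of the current epoch. Let $2^j$ be the largest power of two dividing $t$. In round $t$, all newcomers whose first round lies in $(t-2^j,t]$ start a fresh lesson of order $j$.

In round $t$ the newcomers thus form one cohort for each nonzero binary digit $j$ of $t$. Cohort $j$ arrived during a block of $2^j$ rounds, and started a lesson of order $j$ in round $t-(t\bmod2^j)$. A given slot belongs to it with probability at most $\beta2^j=b_j/\ell^4$. Define the deterministic sequence
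$$\kappa_t=\max\{b_j2^{-k}:\text{cohort }j\text{ is scheduled to be in stage }k\text{ in round }t\}.$$
Some lesson starts in every round, so $\kappa_t\in\{b_0,\dots,b_{J-1}\}$.

**Predicted play.** Let $\mathbf f=(f_t)$ be a deterministic sequence in $[-2,2]^K$. A slot *driven by $\mathbf f$* is an isolated slot in which $y_t$ has conditional mean $f_t(a_t)$. For such a slot, let $\nu_t(\mathbf f)(a)$ be the probability that in teaching round $t$ it is held by a newcomer who plays $a$. This is a known function of the teaching-round entries of $\mathbf f$. Its total mass is $1-(1-\beta)^t$.

> **Algorithm 2 (Scheduled teaching), one epoch.**
>
> 1. All agents present in the first round discard their memory and become founders.
> 2. Founders run the calibration of Appendix A.2. Each obtains estimates $\check\mu_t$ of $\mu^{\kappa_t}$ and $\check f_t$ of $f_t^*=F(\mu^{\kappa_t})$ for all teaching rounds $t$. Agents who arrive during calibration play $u$ until the epoch ends.
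> 3. In teaching round $t$, newcomers follow their lessons, and each founder plays
> $$\Pi\Big(\frac{\check\mu_t-\nu_t(\check{\mathbf f})}{(1-\beta)^t}\Big).$$

The analysis has four steps: (1) reduce to a single slot, (2) show that calibration succeeds, (3) show that the target has room for the newcomers, and (4) show that errors are not amplified. The four lemmas are proved in Appendix A.

Let $m_t(\mathbf f)$ be the law of the action in round $t$ of a slot that runs Algorithm 2 and is driven by $\mathbf f$. Call $\mathbf f$ *consistent* if, in every round of the epoch,
$$\|f_t-F(m_t(\mathbf f))\|_\infty\le(1+4L\sqrt K)\beta^2.$$

**Lemma 5 (Reduction to one slot).** Let $N\ge\beta^{-5}$. With probability at least $1-e^{-1/\beta}$, there is a consistent $\mathbf f$ such that $\|\hat\mu_t-m_t(\mathbf f)\|_\infty\le4\beta^2$ throughout the epoch.

**Lemma 6 (Calibration).** For every consistent $\mathbf f$, a founder driven by $\mathbf f$ has all its estimates within $\beta^{0.8}$ of their targets with probability at least $1-\beta^3$.

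**Lemma 7 (Room for newcomers).** For all teaching rounds $t$ and all actions $a$, $\nu_t(\mathbf f^*)(a)\le\mu^{\kappa_t}(a)+\beta$.

**Lemma 8 (Low sensitivity).** For all $\mathbf f,\mathbf f'$ and $t$,
$$\|\nu_t(\mathbf f)-\nu_t(\mathbf f')\|\le8\ell^{-1/2}\max_{1\le t'<M}\|f_{t'}-f'_{t'}\|_\infty.$$

**Theorem 3 (Strongly monotone payoffs, bandit feedback).** Under Assumptions 1–3 with $\lambda>0$, for all sufficiently small $\beta$ and all $N\ge\beta^{-5}$, Algorithm 2 satisfies
$$\mathcal R_p\le C\beta^{\min\{2/3,\,1/p\}}\log^8(1/\beta)\qquad\text{for all }p\in[1,2].$$

*Proof.* Fix a consistent $\mathbf f$ and a teaching round $t$. Note that $(1-\beta)^t\ge\frac12$. The vector
$$\pi^*_t=\frac{\mu^{\kappa_t}-\nu_t(\mathbf f^*)}{(1-\beta)^t}$$
sums to one, and by Lemma 7 its entries are at least $-2\beta$. So it is within $O(\beta)$ of $\Delta$. By Lemma 8, a founder with accurate estimates plays within $O(\beta^{0.8})$ of $\pi^*_t$.

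With probability $(1-\beta)^t$, the slot is not held by a newcomer. Given this, Lemma 6 shows that it is held by a founder with accurate estimates with probability $1-\widetilde O(\beta)$. Hence
$$m_t(\mathbf f)=\mu^{\kappa_t}+\nu_t(\mathbf f)-\nu_t(\mathbf f^*)+O(\beta^{0.8}).$$

Let $\varepsilon=\max_t\|m_t(\mathbf f)-\mu^{\kappa_t}\|$, the maximum being over teaching rounds. Consistency gives $\|f_t-f^*_t\|_\infty\le L\varepsilon+O(\beta^2)$. Lemma 8 then gives $\varepsilon\le8L\ell^{-1/2}\varepsilon+O(\beta^{0.8})$, so $\varepsilon=O(\beta^{0.8})$. By Lemmas 1 and 2, on the event of Lemma 5 every teaching round satisfies
$$G(\hat\mu_t)\le K\kappa_t+O(\beta^{0.8}).$$

At most $M/2^j$ lessons of order $j$ are scheduled in an epoch. Therefore
$$\sum_t\kappa_t^{3/2}\le\sum_{j<J}\frac M{2^j}\sum_{k<k_j}\ell^34^k(b_j2^{-k})^{3/2}\le C\sum_{j<J}\frac M{2^j}\,\ell^{7/2}b_j=CJ\ell^{7/2}b_J=O(\ell^{7/2}).$$

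In calibration rounds, and outside the event of Lemma 5, we use $G\le1$. The expected sum of $G(\hat\mu_t)^{3/2}$ over an epoch is thus $O(\ell^7)$. An epoch has at least $M>1/(2\ell^5\beta)$ rounds, so Lemma 1 gives
$$\mathcal R_{3/2}^{3/2}=O(\beta\ell^{12}).$$
For $p\le\frac32$, use $\mathcal R_p\le\mathcal R_{3/2}$. For $p\ge\frac32$, use $\mathcal E_t^p\le\mathcal E_t^{3/2}$. ∎

Theorems 1–3 together give the minimax rates.

**Corollary 1 (Minimax exploitability).** Fix $K\ge2$, $L>0$ and Gaussian noise of variance $\sigma^2>0$. For sufficiently small $\beta$ and all $p\in[1,2]$:

**(a)** Fix $0<\lambda\le\min\{L,\frac12\}$ and let $N\ge\beta^{-5}$. Over $L$-Lipschitz, $\lambda$-strongly monotone payoffs, under either feedback model,
$$c\,\beta^{\min\{2/3,1/p\}}\le\inf_{\text{algorithm}}\ \sup_F\ \mathcal R_p\le C\beta^{\min\{2/3,1/p\}}\log^8(1/\beta).$$

**(b)** Let $N\ge\beta^{-2}$. Over $L$-Lipschitz monotone payoffs, under full feedback, the minimax value is $\Theta(\sqrt\beta)$.

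## 7 Discussion and Conclusion

With noisy payoffs and a large population, the guarantees of YCH cannot be extended to regenerating populations at a cost of $O(\beta)$. For strongly monotone payoffs, the optimal exponent changes at $p=\frac32$. Equilibria at a vertex of the simplex are hardest below this value, and interior equilibria are hardest above it.

The exponent $\frac23$ requires uneven play. By Theorem 1(b), an algorithm with $\mathcal R_2=O(\mathcal R_1)$ on the two interior games has $\mathcal R_1=\Omega(\sqrt\beta)$ on one of them.

Several questions remain open. We have no matching upper bound for merely monotone payoffs under bandit feedback. We do not know whether the exponent $\frac23$ can be attained without a shared round counter. Finally, Algorithm 2 is designed only to establish the exponent. We have not optimized its logarithmic factors, its computational cost or the condition $N\ge\beta^{-5}$, and we do not claim that following it is an equilibrium of the repeated game.

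## References

- Bentley, J. L. and Saxe, J. B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*.
- Borowski, H. and Marden, J. (2015). Fast convergence in semi-anonymous potential games. arXiv:1511.05913.
- Boursier, E. and Perchet, V. (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*.
- Dornhaus, A., Lynch, N., Mallmann-Trenn, F., Pajak, D. and Radeva, T. (2018). Self-stabilizing task allocation in spite of noise. arXiv:1805.03691.
- Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Feinerman, O., Haeupler, B. and Korman, A. (2014). Breathe before speaking: Efficient information dissemination despite noisy, limited and anonymous communication. *PODC*.
- Fiegel, C., Ménard, P., Kozuno, T., Valko, M. and Perchet, V. (2025). The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*.
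- Foster, D. J., Li, Z., Lykouris, T., Sridharan, K. and Tardos, É. (2016). Learning in games: Robustness of fast convergence. arXiv:1606.06244.
- Fudenberg, D. and Levine, D. K. (1993). Steady state learning and Nash equilibrium. *Econometrica*.
- Grossman, S. J. and Stiglitz, J. E. (1980). On the impossibility of informationally efficient markets. *American Economic Review*.
- Gummadi, R., Johari, R., Schmit, S. and Yu, J. Y. (2013). Mean field analysis of multi-armed bandit games. SSRN working paper.
- Juul, J., Kianercy, A., Bernhardsson, S. and Pigolotti, S. (2013). Replicator dynamics with turnover of players. arXiv:1303.5656.
- Lykouris, T., Syrgkanis, V. and Tardos, É. (2016). Learning and efficiency in games with dynamic population. *SODA*.
- Sznitman, A.-S. (1991). Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX*.
- Vavasis, S. A. and Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*.
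- Yardim, B., Cayci, S. and He, N. (2025). A variational inequality approach to independent learning in static mean-field games. arXiv:2502.00915.

## Appendix A. Proofs of Technical Results

### A.1 Proof of Lemma 5

Let $\tilde F(\mu,a)$ be the mean of $F(\mu,a)+n(a)$ after clipping to $[-B,B]$. The sub-Gaussian tail bound gives $|\tilde F-F|\le\beta^2$.

Given the past and the current actions, the $y^i_t$ are independent with means $\tilde F(\hat\mu_t,a^i_t)$. We may therefore generate them from independent uniform variables $U^i_t\in[0,1]$, setting
$$y_t^i=B\iff U^i_t\le\tfrac12\big(1+f_t(a^i_t)/B\big),\tag{5}$$
with $f_t=\tilde F(\hat\mu_t)$.

Let the seed $\omega^i$ collect these variables, the replacement coins and the private randomness of slot $i$ during the epoch. The seeds are i.i.d. For any sequence $\mathbf f$, rule (5) determines actions $a_t(\omega^i,\mathbf f)$, whose law for fixed $\mathbf f$ is $m_t(\mathbf f)$. The actual actions are obtained by substituting the realized sequence. So it suffices to prove concentration uniformly in $\mathbf f$.

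The epoch has $T_0=O(\ell^{-5}/\beta)$ rounds. Take a $\beta^3$-net of $[-2,2]^{KT_0}$ in the maximum norm, of size $\exp(O(\ell^{-4}/\beta))$. Call a seed *fragile* at a net point $\mathbf f'$ if, for some $t$ and $a$, its variable $U_t$ is within $\beta^3$ of $\frac12(1+f'_t(a)/B)$. This has probability at most $2KT_0\beta^3\le\beta^2$. By induction on $t$, a seed that is not fragile produces the same actions for all $\mathbf f$ within $\beta^3$ of $\mathbf f'$.

At each net point, consider the fraction of fragile seeds and the $KT_0$ empirical action frequencies. By Hoeffding's inequality, each deviates from its mean by more than $\beta^2$ with probability at most $2e^{-2N\beta^4}\le2e^{-2/\beta}$. A union bound shows that, with probability at least $1-e^{-1/\beta}$, no such deviation occurs at any net point.

On this event, compare an arbitrary $\mathbf f$ with a nearest net point. The empirical frequencies change by at most $2\beta^2$, and their means change by at most $\beta^2$. The total error is at most $4\beta^2$. For the realized sequence, this bound and Assumption 1 also give consistency. ∎

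### A.2 The Calibration Procedure and Proof of Lemma 6

Fix a consistent $\mathbf f$. It is deterministic, so the founder's computation is independent of the replacement coins. We analyze a founder that is never replaced, with strategies $\pi_t$. Everyone else plays $u$ during calibration, so
$$m_t(\mathbf f)=w_t\,\mathbb E\pi_t+(1-w_t)u,\tag{6}$$
where $w_t=1-\widetilde O(\beta)\ge\frac12$ is the founder's survival probability.

**Step 1: finding the sign of a mean.** Suppose the founder holds a random $s\in[-1,1]$ whose mean $\bar s$ satisfies $|\bar s|\ge\beta^{1.95}$. We show how it finds the sign of $\bar s$ in $O(\ell^4)$ rounds, with error probability at most $\beta^4$. We treat $\bar s>0$; the other case is symmetric.

Let $d=(e_1-e_2)/(2K)$. In one *amplification*, the founder plays $\ell^3$ pairs of rounds, using $u-sd$ in the first round of each pair and $u+sd$ in the second. In each round it computes
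$$Z_t=y_t\,\frac{\mathbb 1\{a_t=1\}-\mathbb 1\{a_t=2\}}{\pi_t(a_t)}.$$
Then $|Z_t|\le2KB$, and its conditional mean given the past is the deterministic number $f_t(1)-f_t(2)$. Let $Y$ be $4K/\lambda$ times the average of $Z_t-Z_{t+1}$ over the pairs. The founder replaces $s$ by $Y$ clipped to $[-1,1]$.

By (6), the action laws in a pair are $u-w_t\bar sd$ and $u+w_{t+1}\bar sd$. Strong monotonicity gives
$$\big\langle e_1-e_2,\ F(u-w_t\bar sd)-F(u+w_{t+1}\bar sd)\big\rangle\ge\lambda(w_t+w_{t+1})\bar s/K\ge\lambda\bar s/K.$$
Consistency then gives $\mathbb EY\ge4\bar s-O(\beta^2)\ge3\bar s$. Since $B^2=O(\ell)$, Azuma's inequality gives
$$\mathbb P\big(|Y-\mathbb EY|>\tfrac14\big)\le2e^{-c\ell^2}\le\beta^4.$$
There are two cases.

- If $\mathbb EY\le\frac34$, clipping changes the mean by $O(B\beta^4)$. The new mean is at least $2\bar s$.
- If $\mathbb EY>\frac34$, the new $s$ is at least $\frac12$ with probability at least $1-\beta^4$. The new mean is at least $\frac13$.

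After $3\ell$ amplifications the mean is at least $\frac13$. One further amplification falls in the second case, and the founder outputs the sign of $s$.

**Step 2: evaluating $F$.** Suppose the founder holds a random $x\in\Delta$, and let $\delta=\beta^{0.9}$. We show how it estimates $F(\mathbb Ex)$ within $3\delta$ in each coordinate, using $O(\ell^5)$ rounds, with error probability $O(\ell\beta^4)$.

Fix $a$ and put $\phi=F(\mathbb Ex,a)$. To compare $\phi$ with a threshold $h\in[-1,2]$, the founder plays $(1-\beta)x+\beta u$ for one round. It sets
$$s=\mathbb 1\{a_t=a\}\,\frac{y_t-h}{2B}$$
and runs Step 1.

For deterministic $h$, we have $\mathbb Es=\mathbb P(a_t=a)(f_t(a)-h)/(2B)$ with $\mathbb P(a_t=a)\ge\beta/K$. By (6) and consistency, $f_t(a)=\phi+\widetilde O(\beta)$. So if $|\phi-h|\ge\delta/2$, then $\mathbb Es$ has the sign of $\phi-h$, and $|\mathbb Es|\ge2\beta^{1.95}$. Step 1 still applies if the founder's threshold is random but equals $h$ with probability at least $1-\beta^3$.

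The founder runs a binary search, padded to a fixed number $O(\ell)$ of comparisons, on each of the three grids $\delta(3\mathbb Z+r)\cap[-1,2]$, $r=0,1,2$. At most one grid has a point at distance less than $\delta/2$ from $\phi$. On each of the other two, induction over the comparisons shows that the search follows its deterministic error-free path, except with probability $O(\ell\beta^4)$. It then returns the largest grid point below $\phi$. The median of the three outputs is therefore within $3\delta$ of $\phi$.

**Step 3: solving the regularized VI.** For each $\kappa\in\{b_0,\dots,b_{J-1}\}$, the founder sets $x_0=u$ and
$$x_{n+1}=P_\kappa(x_n+\gamma\check F_n),$$
where $\check F_n$ is its estimate of $F(\mathbb Ex_n)$ from Step 2. It performs $O(\ell)$ iterations for each $\kappa$. All $O(\ell^2)$ evaluations succeed except with probability $O(\ell^3\beta^4)\le\beta^3$.

Define the deterministic sequence $z_0=u$, $z_{n+1}=P_\kappa(z_n+\gamma F(\mathbb Ex_n))$. When all evaluations succeed, nonexpansiveness gives $\|x_n-z_n\|=O(n\delta)$. Hence also $\|\mathbb Ex_n-z_n\|=O(n\delta)$. By Lemma 2,
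$$\|z_{n+1}-\mu^\kappa\|\le\sqrt{1-\lambda^2/L^2}\,\|z_n-\mu^\kappa\|+O(n\delta).$$
After $n=\lceil2L^2\ell/\lambda^2\rceil$ iterations, $\mathbb Ex_n$ is within $O(\ell\delta)$ of $\mu^\kappa$, and so is $x_n$ on the success event. One more evaluation, clipped to $[0,1]^K$, gives $F(\mu^\kappa)$ within $O(\ell\delta)\le\beta^{0.8}$.

The whole procedure has a fixed length of $O(\ell^7)$ rounds. ∎

### A.3 Proof of Lemma 7

**The schedule is small on average.** A lesson that is in stage $k$ after $n$ elapsed rounds satisfies $n+1\le\ell^34^{k+1}$. Therefore
$$\kappa_t\le2\ell^{3/2}\sum_{j<J}b_j\big(1+(t\bmod2^j)\big)^{-1/2}.$$
Sum $(1+(t\bmod2^j))^{-1/2}$ over any $n\le M$ consecutive rounds. The result is at most $2\sqrt n$ if $n\le2^j$, and at most $4n2^{-j/2}$ otherwise. In both cases it is at most $4\sqrt{nM/2^j}$. So the sum of $\kappa_t$ over these rounds is at most
$$8\ell^{3/2}\sqrt n\;b_J\sum_{j<J}2^{(j-J)/2}\le20\,\ell^{1/2}\sqrt n .$$
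Taking $n=\ell^34^k$, the average of $\kappa_t$ over any completed stage $k$ is at most $20\cdot2^{-k}/\ell$.

Let $a^*$ maximize $\mu^{b_0}(a)$. Since $\kappa_t\ge b_0$, inequality (2) gives $\mu^{\kappa_t}(a^*)\ge1/(2K^2)$, that is, $g^{\kappa_t}(a^*)\le2K^2\kappa_t$. Thus $a^*$ has average slack at most $2^{-k}$ over any completed stage $k$.

**Surviving actions have small slack.** Drive a lesson by $\mathbf f^*$. Call it *accurate* if, for each $k$, every estimate in stage $k$ is within $2^{-k}$ of the corresponding stage average of $f_t^*(a)$. By Hoeffding's inequality, each estimate fails with probability at most $2\exp(-\ell^3/(2K^2B^2))\le\beta^4$. So the lesson is accurate with probability at least $1-\beta$.

Consider stage $k$ of an accurate lesson, with $a^*\in\mathcal S$ at its start. Let $\bar\alpha$ be the stage average of $\alpha^{\kappa_t}$. Every estimate is at most $\bar\alpha+2^{-k}$, and the estimate of $a^*$ is at least $\bar\alpha-2\cdot2^{-k}$. Hence $a^*$ survives, and by induction it always survives. Every survivor has an estimate of at least $\bar\alpha-5\cdot2^{-k}$, so its average slack over the stage is at most $6\cdot2^{-k}$.

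**Surviving actions have large mass.** Suppose that in round $t$ an accurate lesson of order $j$ has completed exactly $k$ stages, and let $a\in\mathcal S$. Put $\kappa=b_j2^{-k}$. We claim that
$$\mu^\kappa(a)\ge\frac{b_j}{24K}.\tag{7}$$
For $k=0$, this follows from $g^\kappa(a)\le\alpha^\kappa\le2$. For $k\ge1$, some round $t'$ of stage $k-1$ has $g^{\kappa_{t'}}(a)\le12\cdot2^{-k}$. The schedule ensures $\kappa_{t'}\ge\kappa$. So (2) gives $g^\kappa(a)\le24K2^{-k}$, which is (7).

If $\kappa_t\ge\kappa$, then (2) and (7) give $\mu^{\kappa_t}(a)\ge b_j/(48K^2)$. If $\kappa_t<\kappa$, the lesson must have finished, by the definition of $\kappa_t$. Then $k=k_j$ and $\kappa\le b_j^2/\ell$, and the last inequality in (2) gives
$$\mu^{\kappa_t}(a)\ge\frac{b_j}{24K}-b_j\sqrt{\frac{2K}{\lambda\ell}}\ge\frac{b_j}{48K^2}.$$

**Summing over cohorts.** Accurate lessons of cohort $j$ either never play $a$ in round $t$, or contribute at most
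$$b_j/\ell^4\le48K^2\ell^{-4}\mu^{\kappa_t}(a)$$
to $\nu_t(\mathbf f^*)(a)$. There are at most $2\ell$ cohorts, so these contributions sum to at most $\mu^{\kappa_t}(a)$. Inaccurate lessons contribute at most $\beta$ in total. ∎

### A.4 Proof of Lemma 8

Let $\varepsilon$ be the maximum in the statement. Since $B\ge4$, the success probabilities in (5) lie in $[\frac14,\frac34]$. The relative entropy between the laws of one observation under $\mathbf f$ and $\mathbf f'$ is therefore at most $\frac{16}3(\frac{\varepsilon}{2B})^2\le\varepsilon^2$.

A lesson of order $j$ uses at most $\ell^34^{k_j}\le4\ell^5/b_j^2$ observations. By the chain rule and Pinsker's inequality, its action laws under $\mathbf f$ and $\mathbf f'$ differ in the norm $\|\cdot\|_1$ by at most $4\ell^{5/2}\varepsilon/b_j$.

Cohort $j$ has probability at most $b_j/\ell^4$, and this probability does not depend on $\mathbf f$. Summing over at most $2\ell$ cohorts gives the bound $8\ell^{-1/2}\varepsilon$. ∎
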